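\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[textwidth=14cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp Bounds for Alternating Projections on Color Images without Nontangentiality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far from optimal alternating projections can be when they approximate a color image $A$ by a pure quaternion matrix of rank at most $r$. The existing error bounds need a starting point near a nontangential point, and we show that the feasible set is singular at every gray image of rank $r$. Nevertheless, the classical method converges from every $A$. After $k$ steps it is within $12\|A\|_F/\sqrt{k+8}$ of its limit, and the error of the limit is at most $19\sqrt{\kappa}$ times the optimal error, where $\kappa$ is the scaled condition number of the truncated singular value decomposition of $A$. The tangent space method of Song and Ng obeys the same bounds in an explicit neighborhood of every feasible matrix of rank $r$, singular or not. For both methods the orders $k^{-1/2}$ and $\sqrt\kappa$ are sharp. We also give a direct method, based on a real symmetric pencil of order $4r$, which is optimal up to an absolute constant in the spectral norm and up to $O(\sqrt r)$ in the Frobenius norm, with no dependence on $\kappa$ and no increase of the rank.
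\end{abstract}

\noindent AMS subject classifications. 15B33, 65F55, 65K10.

\section{Introduction}

Let $\mathbb H^{m\times n}$ be the space of quaternion matrices, let $\mathcal M_r$ be the manifold of those of rank $r\ge1$, and let $\mathcal P$ be the subspace of pure matrices, i.e., those with zero real part. A color image is stored as a matrix $A\in\mathcal P$ whose imaginary parts are the three color channels. Its best low rank approximation is
\begin{equation}\label{problem}
\pi(A)\in\underset{X\in\mathcal V}{\operatorname{argmin}}\ \|A-X\|_F,
\qquad \mathcal V=\{X\in\mathcal P:\ \rank(X)\le r\}.
\end{equation}
Each constraint alone is easy to impose. The projection $\pi_1$ onto the matrices of rank at most $r$ truncates the singular value decomposition (SVD), and the projection $\pi_2$ onto $\mathcal P$ deletes the real part.

The alternating projection (AP) method applies $\pi_1$ and $\pi_2$ in turn. Lewis and Malick \cite{LM} proved local linear convergence of AP for transversal manifolds. Andersson and Carlsson \cite{AC} extended this to nontangential points and showed that the limit is nearly optimal. Song and Ng \cite{SN} introduced the cheaper tangent space-based (TAP) method, obtained the same local conclusions for it, and tested both methods on \eqref{problem}. Song, Ding and Ng \cite{SDN} studied AP for \eqref{problem} through the theory of \cite{AC}. More recently, Budzinskiy \cite{Bu} bounded the error of the limit by a multiple of the optimal error near a transversal point, with a factor that becomes infinite as the angle tends to zero. Chen, He and Huang \cite{CHH} proved that the limit map is a retraction near a nontangential point. When there is no positive angle, the \L ojasiewicz theory of Attouch, Bolte, Redont and Soubeyran \cite{ABRS} and of Noll and Rondepierre \cite{NR} can still give convergence. Its rate involves an exponent which is in general unknown, and it does not bound the ratio of the final error to the optimal one.

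In practice the iteration starts from the image itself, which need not be near a nontangential point. This raises the question of how the computed matrix compares with $\pi(A)$, and how long it takes to compute. Our aim is to answer both parts up to absolute constants. With $\kappa=\|\pi_1(A)\|_F/\sigma_r(A)$, the worst ratio of errors is of order $\sqrt\kappa$, and the worst rate of convergence is of order $k^{-1/2}$ (Theorem \ref{main} and Section \ref{sec:ex}). For AP this holds for all images. For TAP it holds under an explicit condition in which no angle appears. We then show that the dependence on $\kappa$ can be avoided by a different method (Theorem \ref{direct}). To our knowledge, these are the first approximation ratios for \eqref{problem} that hold for every input at the prescribed rank.

Section \ref{sec:methods} describes the three methods and determines all nontangential points. The upper bounds are proved in Section \ref{sec:analysis}. Section \ref{sec:ex} contains the examples showing sharpness, and Section \ref{sec:conclusion} lists what remains open.

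\section{The Projection Methods}\label{sec:methods}

\subsection{Preliminaries}

We use the real inner product $\langle X,Y\rangle=\re\operatorname{tr}(X^*Y)$, for which $\mathcal P^\perp=\mathbb R^{m\times n}$. Quaternion matrices have an SVD \cite{Zh}. The polar decomposition, the Eckart--Young theorem and the inequality $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_2$ follow from it as in the complex case. If the truncated SVD is not unique, $\pi_1$ denotes any choice.

For a matrix with skinny SVD $X=U\Sigma V^*$, define the orthogonal projections
\[
N_X(B)=(I-UU^*)B(I-VV^*),\qquad T_X(B)=B-N_X(B).
\]
If $X\in\mathcal M_r$, the range of $T_X$ is the tangent space of $\mathcal M_r$ at $X$. It consists of the matrices $UB^*+CV^*$ and has dimension $4r(m+n-r)$. For every $B\in\mathbb H^{m\times n}$,
\begin{equation}\label{tangent}
\max\{\|U^*B\|_F^2,\|BV\|_F^2\}\le\|T_X(B)\|_F^2\le\|U^*B\|_F^2+\|BV\|_F^2 .
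\end{equation}

To $E=E_0+E_1\mathbf i+E_2\mathbf j+E_3\mathbf k$ we associate the real matrix $\widehat E=(E_0\ E_1\ E_2\ E_3)$. If $Z$ and $\Sigma$ are real, direct multiplication gives
\begin{equation}\label{hat}
\re(EF^*)=\widehat E\widehat F^T,\qquad
\|E^*Z\|_F=\|\widehat E^TZ\|_F,\qquad
\widehat{E\Sigma}=\widehat E\,(I_4\otimes\Sigma).
\end{equation}
Applying the second identity to a real vector, and to the four real components of a quaternion vector, we obtain
\begin{equation}\label{hatnorm}
\|\widehat E\|_2\le\|E\|_2\le2\|\widehat E\|_2 .
\end{equation}

From now on $A\in\mathcal P$ has rank greater than $r$, since otherwise $\pi(A)=A$. We write
\[
\rho=\|\pi_1(A)\|_F,\qquad \sigma=\sigma_r(A),\qquad \kappa=\rho/\sigma\ge1,\qquad d=\|A-\pi(A)\|_F>0 .
\]

\subsection{The Two Alternating Projection Methods}

Both methods start from $X_0=\pi_1(A)$ and compute
\begin{equation}\label{iteration}
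Y_k=\pi_2(X_k),\qquad X_{k+1}=\pi_1(W_k),\qquad
W_k=\begin{cases}Y_k&\text{for AP},\\ T_{X_k}(Y_k)&\text{for TAP}.\end{cases}
\end{equation}
The second tangent projection of \cite{SN} coincides with $\pi_2$ here, because $\mathcal P$ is linear. Put $z_k=\|\re X_k\|_F$. For both methods,
\begin{equation}\label{basic}
\|W_k-X_k\|_F\le z_k,\qquad \|X_{k+1}\|_F^2\le\|Y_k\|_F^2=\|X_k\|_F^2-z_k^2 .
\end{equation}
In particular, $z_k\le\|X_k\|_F\le\rho$.

The steps can be made cheap. Let $X_0=U\Sigma V^*$, and let the columns of $Q_1$ and $Q_2$ be real orthonormal bases of the column spaces of $\widehat U$ and $\widehat V$. The space of quaternion matrices $Q_1CQ_2^T$ contains $X_0$. It is invariant under $\pi_1$, under $\pi_2$, and under $T_X$ for each of its elements $X$. Hence \eqref{iteration} can be run on the core $C$, which has at most $4r$ rows and $4r$ columns.

\subsection{The Angle between the Two Manifolds}

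A point $X\in\mathcal M_r\cap\mathcal P$ is nontangential if the intersection is a smooth manifold near $X$ whose tangent space is the intersection of the two tangent spaces. The angle $\alpha(X)$ is then the Friedrichs angle between these two spaces; see \cite{AC,CHH}. The next result shows where the local theory applies. It is not needed for the bounds of Section \ref{sec:analysis}. By \eqref{hat}, purity means that a product of two real matrices vanishes, and we classify points by the ranks of the factors, as is done for varieties of complexes \cite{DS}.

\begin{proposition}\label{geometry}
Let $m,n>3r$ and $X=U\Sigma V^*\in\mathcal M_r\cap\mathcal P$. Put $a=\rank\widehat U$ and $b=\rank\widehat V$. Then $a,b\ge r$ and $a+b\le4r$.
\begin{enumerate}[(i)]
\item If $a+b=4r$, then $X$ is nontangential, the intersection has dimension $am+bn+ab-4r^2$ near $X$, and $\sin\alpha(X)$ is the smallest of the nonzero singular values of $\widehat U$ and $\widehat V$. This case occurs for each $a=r,\dots,3r$.
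\item If $a+b<4r$, then the intersection is not a $C^1$ manifold near $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
The columns of $U$ are quaternion combinations of $a$ real vectors, so $a\ge r$. Likewise $b\ge r$. Since $\widehat U(I_4\otimes\Sigma)\widehat V^T=0$, we have $a+b\le4r$. Thus $a<m$ and $b<n$.

(i) Let $\mathcal I$ index $a$ independent rows of $\widehat U$, and let $\mathcal J$ index $b$ independent rows of $\widehat V$. A point of $\mathcal M_r$ near $X$ has the form $LR^*$ with $(L,R)$ near $(U\Sigma,V)$. Suppose that its real part $\widehat L\widehat R^T$ vanishes in the rows $\mathcal I$ and in the columns $\mathcal J$. Then the rows $\mathcal I$ of $\widehat L$ and the rows $\mathcal J$ of $\widehat R$ span orthogonal complements in $\mathbb R^{4r}$. All rows of $\widehat L$ lie in the first space and all rows of $\widehat R$ in the second, so $\widehat L\widehat R^T=0$. Hence these $an+bm-ab$ equations define the intersection locally.

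The map $\re$ sends the tangent space of $\mathcal M_r$ onto
\[
\mathcal S=\{\widehat UB^T+C\widehat V^T:\ B,C\text{ real}\},\qquad \dim\mathcal S=an+bm-ab .
\]
We can prescribe the rows $\mathcal I$ of an element of $\mathcal S$ by choosing $B$, and then the rest of the columns $\mathcal J$ by choosing $C$ with zero rows in $\mathcal I$. So the equations have independent differentials. The intersection is therefore a submanifold of $\mathcal M_r$ of codimension $\dim\mathcal S$. The pure tangent vectors have the same codimension in the tangent space, which proves nontangentiality and the dimension formula.

The number $\sin\alpha(X)$ is the smallest nonzero singular value of $\re$ on the tangent space. By taking adjoints, it is the minimum of $\|T_X(Z)\|_F$ over unit $Z\in\mathcal S$. Let $\gamma$ be the singular value in the statement, and let $\Pi$ be the orthogonal projector onto the column space of $\widehat V$. The matrices $T_X(Z\Pi)$ and $T_X(Z(I-\Pi))$ are orthogonal, and the columns of $Z(I-\Pi)$ lie in the column space of $\widehat U$. By \eqref{tangent} and \eqref{hat},
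\[
\|T_X(Z)\|_F^2\ge\|Z\Pi\widehat V\|_F^2+\|\widehat U^TZ(I-\Pi)\|_F^2\ge\gamma^2 .
\]
If $\gamma$ belongs to $\widehat U$, equality holds for $Z=xy^T$, where $x$ is a corresponding left singular vector and $y$ is a unit vector with $\widehat V^Ty=0$. The other case is symmetric.

Finally, the pure rank one matrices
\[
(\mathbf i\ \ \mathbf j\ \ \mathbf k),\qquad
\begin{pmatrix}1\\ \mathbf i\end{pmatrix}(\mathbf j\ \ \mathbf k),\qquad
(\mathbf i\ \ \mathbf j\ \ \mathbf k)^T
\]
have $(a,b)=(1,3)$, $(2,2)$ and $(3,1)$. Direct sums of $r$ of them, padded with zeros, give every $a$ from $r$ to $3r$.

(ii) Put $L=U\Sigma$. Choose $0\ne c\in\mathbb H^{1\times r}$ with $\widehat c$ orthogonal to all rows of $\widehat L$ and $\widehat V$. Choose real unit vectors $x,y$ with $x^TU=0$ and $y^TV=0$. For small $t$, the matrices $(L+txc)V^*$ and $L(V+tyc)^*$ lie in $\mathcal M_r\cap\mathcal P$. If this set were a $C^1$ manifold, it would contain a curve $X(t)$ through $X$ with velocity $xcV^*+Lc^*y^T$. Since $X(t)$ has rank $r$,
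\[
x^TX(t)y=\big(x^TX(t)V\big)\big(U^*X(t)V\big)^{-1}\big(U^*X(t)y\big)=t^2cc^*+o(t^2).
\]
The left side is pure and $cc^*>0$, a contradiction.
\end{proof}

A gray image of rank $r$ is a real matrix times $\mathbf i+\mathbf j+\mathbf k$. It has $a=b=r$, so it is a singular point. Since $\dim\mathcal S<mn$, the intersection is nowhere transversal. Also, for $m=n>3r$ the local dimensions in (i) are $4rn-(a-2r)^2$. A semialgebraic set attains its dimension at a manifold point, so $\dim\mathcal V=4rn$. This corrects the value $3(m+n)r-3r^2$ stated in Theorem 2.11 of the arXiv version of \cite{SDN}.

\subsection{Projections Based on a Matrix Pencil}

The third method makes the two real factors orthogonal in a single step. Given real symmetric matrices $S_1,S_2$ of the same order, call a subspace $\mathcal L$ \emph{admissible} if
\[
x^TS_1x\le0\quad(x\in\mathcal L),\qquad y^TS_2y\le0\quad(y\in\mathcal L^\perp).
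\]
Let $\pi_1(A)=U\Sigma V^*$. For $t\ge\sigma_{r+1}(A)$, put $\Sigma_t=\diag(\max\{\sigma_i(A),t\})_{i=1}^r$ and $D=I_4\otimes\Sigma_t$, and define
\begin{equation}\label{pencil}
S_1=\widehat U^T\widehat U-D^{-1}\Gamma_1D^{-1},\qquad S_2=D\widehat V^T\widehat VD-\Gamma_2 .
\end{equation}
Here $\Gamma_1,\Gamma_2$ are real symmetric matrices with
\[
4t^2I\preceq\Gamma_1\preceq\tfrac{25}4t^2I,\qquad 12t^2I\preceq\Gamma_2\preceq\tfrac{49}4t^2I,
\]
chosen so that $S_2S_1$ has distinct nonzero eigenvalues. This excludes only a proper algebraic subset of the choices. Lemma \ref{lem:pencil} below then finds an admissible subspace, or shows that there is none, from one eigendecomposition.

If $\mathcal L$ is admissible, let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $D^{-1}\mathcal L$ and $\mathcal L^\perp$. Define quaternion matrices $E$, $F$ and $\widetilde X$ by
\begin{equation}\label{output}
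\widehat E=\widehat UD\Pi_1,\qquad \widehat F=\widehat VD\Pi_2,\qquad
\widetilde X=(U\Sigma_t-E)\,\Sigma_t^{-1}\,(V\Sigma_t-F)^* .
\end{equation}

\begin{algorithm}[ht]
\caption{Pencil-Based Projection}\label{alg}
\textbf{Input:} $A\in\mathcal P$ and $r<\rank(A)$.\\
1: Compute $\pi_1(A)$ and set $t_-=\sigma_{r+1}(A)$, $t_+=\sigma_1(A)$;\\
2: \textbf{while} $t_+>\frac{25}{24}t_-$\\
3: \quad set $t=\sqrt{t_-t_+}$;\\
4: \quad if \eqref{pencil} has an admissible subspace, set $t_+=t$; otherwise set $t_-=t$;\\
5: \textbf{end}\\
\textbf{Output:} the matrix $\widetilde X$ of \eqref{output} for $t=t_+$, in factored form.
\end{algorithm}

Besides one SVD of $A$ and $O((m+n)r^2)$ operations, the algorithm makes $O(\log(2+\log(\sigma_1(A)/\sigma_{r+1}(A))))$ tests. Each test needs one real eigendecomposition of order $4r$ and $O(r^3)$ further operations. All our statements refer to exact arithmetic.

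\section{The Convergence Analysis}\label{sec:analysis}

\subsection{The AP and TAP Methods}

The following inequality takes the place of a positive angle. It is a \L ojasiewicz inequality with exponent $3/4$ for $\|\re X\|_F^2$, and its constant does not depend on the size, the rank or the smallest singular value of $X$.

\begin{lemma}\label{lem:gradient}
Let $X=U\Sigma V^*\ne0$, $Z=\re X$ and $h=\max\{\|U^*Z\|_F,\|ZV\|_F\}$. Then
\[
h^2\ge\frac{\|Z\|_F^3}{2\|X\|_F}.
\]
\end{lemma}

\begin{proof}
Take real skinny SVDs $\widehat U=P_1\diag(\lambda_i)Q_1^T$ and $\widehat V=P_2\diag(\mu_j)Q_2^T$. Put $C=Q_1^T(I_4\otimes\Sigma)Q_2$ and $w_{ij}=\lambda_i\mu_j$. Then $\|C\|_F\le2\|X\|_F$, and \eqref{hat} gives $Z=P_1(w_{ij}c_{ij})P_2^T$. Hence
\[
2h^2\ge\|\widehat U^TZ\|_F^2+\|Z\widehat V\|_F^2
=\sum_{i,j}(\lambda_i^2+\mu_j^2)w_{ij}^2c_{ij}^2\ge2\sum_{i,j}w_{ij}^3c_{ij}^2 .
\]
By H\"older's inequality,
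\[
\|Z\|_F^3=\Big(\sum_{i,j}w_{ij}^2c_{ij}^2\Big)^{3/2}
\le\|C\|_F\sum_{i,j}w_{ij}^3c_{ij}^2\le2\|X\|_F\,h^2 .\qedhere
\]
\end{proof}

The curvature of $\mathcal M_r$ is controlled by a standard estimate, which is a case of Federer's inequality for sets of positive reach \cite{Fe}.

\begin{lemma}\label{lem:reach}
If $X\in\mathcal M_r$, $R=N_X(R)$ and $\rank(B)\le r$, then
\[
2|\langle R,B\rangle|\le\frac{\|R\|_F\,\|X-B\|_F^2}{\sigma_r(X)} .
\]
\end{lemma}

\begin{proof}
Let $R\ne0$ and $t=\pm\sigma_r(X)/\|R\|_F$. Then $X$ is a best rank $r$ approximation of $X+tR$, so $t^2\|R\|_F^2\le\|X-B+tR\|_F^2$. Since $\langle R,X\rangle=0$, this says that $2t\langle R,B\rangle\le\|X-B\|_F^2$.
\end{proof}

We next bound the length of a step by the progress it makes. The passage from a gradient inequality to a length bound is the usual \L ojasiewicz argument; see \cite{ABRS,NR}, and \cite{SU} for projected steps on low rank matrices.

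\begin{lemma}\label{lem:descent}
Suppose that step $k$ is an AP step, or a TAP step with $12z_k\le\sigma_r(X_k)$. Then
\begin{equation}\label{descent}
z_{k+1}\le z_k-\frac{z_k^2}{8\rho},\qquad
\|Y_{k+1}-Y_k\|_F\le4\sqrt\rho\,\big(\sqrt{z_k}-\sqrt{z_{k+1}}\big).
\end{equation}
\end{lemma}

\begin{proof}
If $z_k=0$, then $X_{k+1}=X_k$. Otherwise use the notation of Lemma \ref{lem:gradient} for $X=X_k$. We have $W_k=X-G$, where $G=Z$ for AP and $G=T_X(Z)$ for TAP. In both cases $U^*G=U^*Z$ and $GV=ZV$. The matrices $UU^*W_k$ and $W_kVV^*$ have rank at most $r$, and comparing $X_{k+1}$ with them gives
\begin{equation}\label{onesided}
\|W_k-X_{k+1}\|_F^2\le\|G\|_F^2-h^2 .
\end{equation}
We claim that
\begin{equation}\label{gain}
\|Y_k-X_{k+1}\|_F^2\le z_k^2-h^2/2 .
\end{equation}
For AP this is immediate from \eqref{onesided}. For TAP, \eqref{tangent} gives $\|G\|_F\le\sqrt2h$, so \eqref{onesided} yields $\|X_{k+1}-X\|_F^2\le(1+\sqrt2)^2h^2\le6h^2$. Put $N=N_X(Z)$. Then $Y_k=W_k-N$, $\langle N,W_k\rangle=0$ and $\|G\|_F^2+\|N\|_F^2=z_k^2$. By Lemma \ref{lem:reach},
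\begin{align*}
\|Y_k-X_{k+1}\|_F^2&=\|W_k-X_{k+1}\|_F^2+\|N\|_F^2+2\langle N,X_{k+1}\rangle\\
&\le z_k^2-h^2+\frac{6z_kh^2}{\sigma_r(X)},
\end{align*}
and \eqref{gain} follows.

Let $s=\|Y_{k+1}-Y_k\|_F$. The left side of \eqref{gain} equals $s^2+z_{k+1}^2$. By Lemma \ref{lem:gradient} and $\|X\|_F\le\rho$,
\[
z_k^2-z_{k+1}^2\ge s^2+\frac{z_k^3}{4\rho}.
\]
Dropping $s^2$ and using $\sqrt{1-x}\le1-x/2$ gives the first assertion. The right side is at least $sz_k^{3/2}/\sqrt\rho$. By the convexity of $x^4$, the left side is at most $4z_k^{3/2}(\sqrt{z_k}-\sqrt{z_{k+1}})$. This gives the second assertion.
\end{proof}

Lemma \ref{lem:descent} alone bounds the final error by a multiple of $\sqrt d$ for small $d$. To obtain a multiple of $d$, we show that the iterates cannot move away from $\pi(A)$ until the real part has fallen to order $d^2$.

\begin{lemma}\label{lem:fejer}
Let $B\in\mathcal V$ and $e_k=\|X_k-B\|_F$. If $\sigma_r(X_k)\ge s>0$ and $\sigma_r(X_{k+1})\ge s$, then for both methods
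\[
e_{k+1}^2\le e_k^2-z_k^2+\frac{z_k}{s}\,(e_k^2+e_{k+1}^2).
\]
\end{lemma}

\begin{proof}
Since $B$ is pure, $\|Y_k-B\|_F^2=e_k^2-z_k^2$. Write $W_k=Y_k+N$, where $N=0$ for AP and $N=N_{X_k}(\re X_k)$ for TAP. Then $\langle N,Y_k\rangle=-\|N\|_F^2$, and Lemma \ref{lem:reach} at $X_k$ gives
\[
\|W_k-B\|_F^2=e_k^2-z_k^2-\|N\|_F^2-2\langle N,B\rangle\le e_k^2-z_k^2+z_ke_k^2/s .
\]
The matrix $R=W_k-X_{k+1}$ satisfies $R=N_{X_{k+1}}(R)$ and $\|R\|_F\le\|W_k-X_k\|_F\le z_k$. Lemma \ref{lem:reach} at $X_{k+1}$ gives
\[
\|W_k-B\|_F^2=e_{k+1}^2+\|R\|_F^2-2\langle R,B\rangle\ge e_{k+1}^2-z_ke_{k+1}^2/s .
\]
The two estimates together prove the lemma.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{main}
Let $A\in\mathcal P$ have rank greater than $r$. Let $\{X_k\}$ be generated by AP, with no further assumption, or by TAP, under the assumption
\begin{equation}\label{tapcondition}
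45\sqrt\kappa\,\|A-\pi(A)\|_F\le\sigma_r(A).
\end{equation}
Then
\begin{enumerate}[(i)]
\item $X_k$ converges to a matrix $X_\infty\in\mathcal V$;
\item $\|A-X_\infty\|_F\le19\sqrt\kappa\,\|A-\pi(A)\|_F$;
\item for all $k\ge0$,
\[
\|\re X_k\|_F\le\frac{8\rho}{k+8},\qquad \|X_k-X_\infty\|_F\le\frac{12\rho}{\sqrt{k+8}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $e_k=\|X_k-\pi(A)\|_F$, and note that $z_k\le e_k$. Since $\|A-X_0\|_F\le d$, we have $e_0\le2d$ and $z_0\le d$. Let $K$ be the first index with $z_K\le16d^2/\sigma$, and let $K=\infty$ if there is none.

We first show that if $d\le\sigma/16$, then
\begin{equation}\label{phase}
e_k\le2d\quad\text{and}\quad\|X_k-A\|_F\le3d\qquad\text{for all }k\le K .
\end{equation}
The second inequality follows from the first. Assume both for some $k<K$. Then $z_k\le2d$ and $\sigma_r(X_k)\ge\sigma-3d$. By \eqref{basic},
\[
\sigma_r(X_{k+1})=\sigma_r(W_k)\ge\sigma-5d\ge\sigma/2 .
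\]
Put $u=2z_k/\sigma\le1/4$. Because $k<K$, we have $z_k^2\ge8ud^2$. Lemma \ref{lem:fejer} with $s=\sigma/2$ gives
\[
(1-u)e_{k+1}^2\le4(1+u)d^2-8ud^2=4(1-u)d^2 ,
\]
and \eqref{phase} follows by induction.

Next we check that Lemma \ref{lem:descent} applies at every step. Only TAP needs an argument, and for TAP \eqref{tapcondition} implies $d\le\sigma/45$. If $k\le K$, then \eqref{phase} gives $12z_k\le24d\le\sigma-3d\le\sigma_r(X_k)$. Let $k>K$, and assume \eqref{descent} for all earlier steps. Then $z_k\le z_K\le2d$ and
\[
\|Y_k-Y_K\|_F\le4\sqrt{\rho z_K}\le16\sqrt\kappa\,d .
\]
Since $A$ is pure, $\|Y_K-A\|_F\le\|X_K-A\|_F\le3d$. Therefore $\|X_k-A\|_F\le21\sqrt\kappa\,d$, and \eqref{tapcondition} gives $\sigma_r(X_k)\ge24d\ge12z_k$. Thus \eqref{descent} holds for all $k$.

As long as $z_{k+1}>0$, the first inequality in \eqref{descent} gives $1/z_{k+1}\ge1/z_k+1/(8\rho)$. With $z_0\le\rho$, this yields $z_k\le8\rho/(k+8)$. In particular, $K$ is finite. The second inequality in \eqref{descent} telescopes, so $Y_k$ converges to some $X_\infty\in\mathcal P$, and
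\begin{equation}\label{tail}
\|Y_k-X_\infty\|_F\le4\sqrt{\rho z_k} .
\end{equation}
Hence
\[
\|X_k-X_\infty\|_F^2=z_k^2+\|Y_k-X_\infty\|_F^2\le17\rho z_k\le\frac{136\rho^2}{k+8}.
\]
As a limit of the $X_k$, the matrix $X_\infty$ has rank at most $r$. This proves (i) and (iii).

It remains to prove (ii). If $d\le\sigma/16$, then \eqref{phase} and \eqref{tail} at $k=K$ give
\[
\|A-X_\infty\|_F\le3d+16\sqrt\kappa\,d\le19\sqrt\kappa\,d .
\]
If $d>\sigma/16$, then $\rho<16\kappa d$, and \eqref{tail} at $k=0$ gives
\[
\|A-X_\infty\|_F\le d+4\sqrt{\rho d}\le17\sqrt\kappa\,d .\qedhere
\]
\end{proof}

Condition \eqref{tapcondition} holds near every point of $\mathcal M_r\cap\mathcal P$, including the singular points of Proposition \ref{geometry}(ii). Without it, TAP still has $z_k\to0$ by \eqref{basic}. Unless $\sigma_r(X_k)\to0$, there is then an index $l$ with $14z_l+4\sqrt{\rho z_l}\le\sigma_r(X_l)$. Induction as above gives $\|X_k-X_l\|_F\le2z_l+4\sqrt{\rho z_l}$ and $12z_k\le\sigma_r(X_k)$ for all $k\ge l$. So from any input, TAP either converges to a point of $\mathcal V$ at the rate $O(k^{-1/2})$ or has $\sigma_r(X_k)\to0$.

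\subsection{The Pencil-Based Method}

We first explain how to find admissible subspaces. The block reduction below is classical \cite{Uh}. The test by a one-parameter family of inertias is in the spirit of the real perturbation values of Bernhardsson, Rantzer and Qiu \cite{BRQ}.

\begin{lemma}\label{lem:pencil}
Let $S_1,S_2$ be real symmetric of order $q$, and let $S_2S_1$ have distinct nonzero eigenvalues. Given an eigendecomposition of $S_2S_1$, one can construct an admissible subspace, or conclude that none exists, in $O(q^3)$ operations.
\end{lemma}

\begin{proof}
For real invertible $C$, admissibility is preserved by the change
\[
(S_1,S_2,\mathcal L)\mapsto(C^TS_1C,\ C^{-1}S_2C^{-T},\ C^{-1}\mathcal L),
\]
which acts on $J=S_2S_1$ by similarity. We may thus assume that $J$ is block diagonal, with a block of order one for each real eigenvalue and a block of order two for each conjugate pair. Since $S_1J=J^TS_1$ and the blocks have disjoint spectra, $S_1$ has the same block structure. So does $S_2=JS_1^{-1}$. Direct sums of admissible subspaces for groups of blocks are admissible.

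In a block of order two, $S_1$ is indefinite, as otherwise the eigenvalues would be real. After a further change of basis,
\[
S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_2=\begin{pmatrix}\xi&\beta\\ \beta&\zeta\end{pmatrix}.
\]
The eigenvalues $\beta\pm\sqrt{\xi\zeta}$ are not real, so one of $\xi,\zeta$ is negative. Hence one of the two coordinate axes is admissible.

Write a block of order one as $(S_1,S_2)=(\xi_i,\zeta_i)$. Call it positive if both numbers are positive, and negative if both are negative. If it is not positive, then the whole line or the zero subspace is admissible. A positive block $i$ and a negative block $j$ with $\xi_j\zeta_j>\xi_i\zeta_i$ have together the admissible line spanned by $(\sqrt{|\xi_j|},\sqrt{\xi_i})$. Indeed, the first form vanishes on this vector, and the second takes the value $\xi_i\zeta_i-\xi_j\zeta_j<0$ on $(\sqrt{\xi_i},-\sqrt{|\xi_j|})$.

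Sort the positive blocks and the negative blocks by decreasing eigenvalue, and try to pair the $l$th positive block with the $l$th negative block for every $l$. This produces an admissible subspace provided that
\begin{equation}\label{count}
n_+(s)\le n_-(s)\qquad\text{for all }s>0\text{ such that $s^2$ is not an eigenvalue of }J,
\end{equation}
where $n_+(s)$ and $n_-(s)$ count the positive and negative blocks with eigenvalue greater than $s^2$.

It remains to show that \eqref{count} is necessary. If $\mathcal L$ is admissible, then
\[
M(s)=\begin{pmatrix}S_1&sI\\ sI&S_2\end{pmatrix}
\]
is negative semidefinite on the $q$-dimensional space $\mathcal L\times\mathcal L^\perp$. So $M(s)$ has at most $q$ positive eigenvalues. The part of $M(s)$ coming from a block of order $\nu$ is singular only when $s^2$ is an eigenvalue of that block of $J$, and it has $\nu$ positive eigenvalues for large $s$. This number can therefore change only for positive and negative blocks. For $s^2<\xi_i\zeta_i$ it equals two for a positive block and zero for a negative block. Hence $M(s)$ has $q+n_+(s)-n_-(s)$ positive eigenvalues, which proves \eqref{count}.
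\end{proof}

Let $d_2=\min_{B\in\mathcal V}\|A-B\|_2$. Then $\sigma_{r+1}(A)\le d_2\le\sigma_1(A)$ and $d_2\le d$.

\begin{lemma}\label{lem:exists}
If $t\ge d_2$, then the pair \eqref{pencil} has an admissible subspace.
\end{lemma}

\begin{proof}
Take $B\in\mathcal V$ with $\|A-B\|_2\le t$, and put $A_t=U\Sigma_tV^*$. The SVD of $A$ shows that $\|A-A_t\|_2\le t$, so $\|B-A_t\|_2\le2t$.

Choose $Q\in\mathbb H^{m\times r}$ with orthonormal columns whose span contains the columns of $B$. By the polar decomposition, we can multiply $Q$ on the right by a unitary matrix so that $H=Q^*U$ is Hermitian with $0\preceq H\preceq I$. Put $P=I-QQ^*$. Then $PU\Sigma=P(A-B)V$ has spectral norm at most $t$. Since $\Sigma_t^2\preceq\Sigma^2+t^2I$, we get $\|PU\Sigma_t\|_2^2\le2t^2$, that is,
\[
\Sigma_t(I-H^2)\Sigma_t\preceq2t^2I .
\]
Now $(U-Q)^*(U-Q)=2(I-H)\preceq2(I-H^2)$ and $(I-H)^2\preceq I-H^2$. Hence
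\[
\|(U-Q)\Sigma_t\|_2\le2t,\qquad \|\Sigma_t(I-H)\|_2\le\sqrt2\,t .
\]
Put $R=B^*Q$, so that $B=QR^*$. From $R-V\Sigma_t=(B-A_t)^*Q-V\Sigma_t(I-H)$ we obtain
\[
\|R-V\Sigma_t\|_2\le(2+\sqrt2)t\le\sqrt{12}\,t .
\]
Let $\mathcal L$ be the column space of $\widehat R^T$. As $\widehat Q\widehat R^T=\re B=0$, we have $\widehat Qx=0$ for $x\in\mathcal L$. Also $\widehat Ry=0$ for $y\in\mathcal L^\perp$. By \eqref{hat} and \eqref{hatnorm},
\[
\|\widehat Ux\|=\|(\widehat U-\widehat Q)D\,D^{-1}x\|\le2t\|D^{-1}x\|,\qquad
\|\widehat VDy\|=\|(\widehat VD-\widehat R)y\|\le\sqrt{12}\,t\|y\| .
\]
The lower bounds on $\Gamma_1$ and $\Gamma_2$ now show that $\mathcal L$ is admissible.
\end{proof}

\begin{theorem}\label{direct}
For every $A\in\mathcal P$ of rank greater than $r$, Algorithm \ref{alg} returns a matrix $\widetilde X\in\mathcal V$ with
\[
\|A-\widetilde X\|_2\le50\min_{B\in\mathcal V}\|A-B\|_2,\qquad
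\|A-\widetilde X\|_F\le(1+50\sqrt r)\,\|A-\pi(A)\|_F .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:exists}, throughout the algorithm $t_-\le d_2$ and there is an admissible subspace for $t_+$. So the output is defined, and the final value $t=t_+$ satisfies $48t\le50d_2$.

The rank of $\widetilde X$ is at most $r$. By \eqref{hat},
\[
\re\widetilde X=\widehat UD\,(I-\Pi_1)D^{-1}(I-\Pi_2)\,D\widehat V^T=0,
\]
because the range of $D^{-1}(I-\Pi_2)$ is $D^{-1}\mathcal L$. Thus $\widetilde X\in\mathcal V$.

Admissibility and the upper bounds on $\Gamma_1,\Gamma_2$ give $\|\widehat E\|_2\le5t/2$ and $\|\widehat F\|_2\le7t/2$. By \eqref{hatnorm}, $\|E\|_2\le5t$ and $\|F\|_2\le7t$. With $A_t=U\Sigma_tV^*$,
\[
\widetilde X-A_t=-EV^*-UF^*+E\Sigma_t^{-1}F^* .
\]
These three terms have rank at most $r$ and spectral norms at most $5t$, $7t$ and $35t$. Since $\|A-A_t\|_2\le t$, we get $\|A-\widetilde X\|_2\le48t\le50d_2$. The matrix $A_t-\pi_1(A)$ also has rank at most $r$ and spectral norm at most $t$. Therefore
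\[
\|A-\widetilde X\|_F\le\|A-\pi_1(A)\|_F+48\sqrt r\,t\le(1+50\sqrt r)\,d .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

We give two families of images which show that Theorem \ref{main} is sharp up to its constants, for AP and for TAP. For a real matrix $M$ of order $r+1$, put
\[
\iota(M)=\diag(\mathbf i,\dots,\mathbf i,\mathbf k)\,M\,\diag(1,\dots,1,-\mathbf k).
\]
The last diagonal entry is left unchanged, and every other entry is multiplied by $\mathbf i$, $\mathbf j$ or $\mathbf k$. The two outer factors are unitary. So, as long as the truncations are unique, $\iota$ identifies \eqref{iteration} with the same iteration on real matrices, in which $\pi_2$ sets the last diagonal entry to zero. We omit $\iota$ below. Larger images are obtained by padding with zeros.

\subsection{The Rate of Convergence}\label{sec:rate}

Let $r=1$, let $\epsilon>0$ be small, and let
\[
A=M_\epsilon=\begin{pmatrix}1&\epsilon\\ \epsilon&0\end{pmatrix}.
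\]
Write $w(\theta)=(\cos\theta,\sin\theta)^T$. Then $X_0=\lambda_0w(\theta_0)w(\theta_0)^T$ with $\tan2\theta_0=2\epsilon$ and $\rho=\lambda_0=1+O(\epsilon^2)$. Suppose that $X_k=\lambda_kw(\theta_k)w(\theta_k)^T$, and put $c=\cos\theta_k$, $s=\sin\theta_k$. In the basis $(c,s)^T$, $(-s,c)^T$,
\[
W_k=\lambda_k\begin{pmatrix}1-s^4&-s^3c\\ -s^3c&-\eta s^2c^2\end{pmatrix},
\]
where $\eta=1$ for AP and $\eta=0$ for TAP. For small $\theta_k$ the discarded eigenvalue is $O(\lambda_k\theta_k^2)$, and $X_{k+1}$ has the same form as $X_k$, with
\[
\tan2(\theta_k-\theta_{k+1})=\frac{2s^3c}{1-s^4+\eta s^2c^2},\qquad
\lambda_{k+1}=\lambda_k\big(1+O(\theta_k^4)\big).
\]
Thus $\theta_{k+1}=\theta_k-\theta_k^3+O(\theta_k^5)$, and so $\theta_{k+1}^{-2}=\theta_k^{-2}+2+O(\theta_k^2)$. It follows that $\theta_k^2\sim1/(2k)$ and $\sum_k\theta_k^4=O(\epsilon^2)$. Hence $\lambda_k\to\lambda_\infty=1+O(\epsilon^2)$ and $X_\infty=\diag(\lambda_\infty,0)$. As $k\to\infty$,
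\[
z_k=\lambda_k\sin^2\theta_k\sim\frac{\lambda_\infty}{2k},\qquad
\|X_k-X_\infty\|_F\ge\sqrt2\,\lambda_k\sin\theta_k\cos\theta_k\sim\frac{\lambda_\infty}{\sqrt k}.
\]
Condition \eqref{tapcondition} holds for small $\epsilon$. So both orders in Theorem \ref{main}(iii) are attained, and the constants $8$ and $12$ cannot be replaced by numbers below $1/2$ and $1$.

\subsection{The Approximation Ratio}

Let $r\ge2$, fix $0<\delta<1$, and take $A=\delta I_{r-1}\oplus M_\epsilon$. For small $\epsilon$, all eigenvalues discarded in Section \ref{sec:rate} are less than $\delta$ in modulus. The iterates of either method are then the direct sums of $\delta I_{r-1}$ with the iterates found there. The limit is diagonal, so
\[
\|A-X_\infty\|_F\ge\sqrt2\,\epsilon .
\]
Let $B$ be obtained from $A$ by placing $\epsilon\sqrt\delta$ in position $(1,r+1)$ and $-\epsilon\sqrt\delta$ in position $(r+1,1)$. For instance, when $r=2$,
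\[
A=\begin{pmatrix}\delta&0&0\\0&1&\epsilon\\0&\epsilon&0\end{pmatrix},\qquad
B=\begin{pmatrix}\delta&0&\epsilon\sqrt\delta\\0&1&\epsilon\\-\epsilon\sqrt\delta&\epsilon&0\end{pmatrix}.
\]
The Schur complement of the leading $r\times r$ block of $B$ is $\epsilon^2-\epsilon^2=0$. Hence $B\in\mathcal V$ and $d\le\sqrt{2\delta}\,\epsilon$, and \eqref{tapcondition} holds for small $\epsilon$. Since $\kappa=(\lambda_0^2+(r-1)\delta^2)^{1/2}/\delta$,
\[
\frac{\|A-X_\infty\|_F}{\|A-\pi(A)\|_F}\ge\frac1{\sqrt\delta}
=\frac{\sqrt\kappa}{(\lambda_0^2+(r-1)\delta^2)^{1/4}} .
\]
The last denominator tends to one when $\epsilon\to0$ and then $\delta\to0$. So, for every $r\ge2$, the factor $19\sqrt\kappa$ in Theorem \ref{main}(ii) cannot be replaced by $c\sqrt\kappa$ with $c<1$, even for images arbitrarily close to the feasible set. The ratio in the spectral norm is also at least $\delta^{-1/2}$, because $\|A-X_\infty\|_2\ge\epsilon$ and $\|A-B\|_2=\epsilon\sqrt\delta$. By Theorem \ref{direct}, both ratios stay bounded for Algorithm \ref{alg} as $\delta\to0$.

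\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case behavior of alternating projections for low rank color image approximation. Although the feasible set is singular, AP converges from every image at the rate $k^{-1/2}$, and its error is within a factor of order $\sqrt\kappa$ of the optimum. The same is true of TAP under \eqref{tapcondition}, and neither order can be improved for either method. The pencil-based method removes the dependence on $\kappa$.

Three questions remain open. We do not know whether \eqref{tapcondition} can be dropped for TAP. We do not know whether, for almost every image, the limit is one of the nontangential points of Proposition \ref{geometry}(i), where the local theory gives linear convergence. It is also open whether the factor $\sqrt r$ in Theorem \ref{direct} can be replaced by an absolute constant at polynomial cost.

\end{document}
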